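# A Short Proof of Oversmoothing in Diffusion-Based GNNs From the Variance of the Poisson Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. showed that linear graph diffusion on a connected, non-bipartite graph has an ergodic generator, and that every node feature converges to the mean of the input under the invariant measure. This paper gives a short, self-contained proof of their theorem. Ergodicity is the maximum principle. Convergence follows from one inequality, which comes from the variance of the Poisson distribution, and a dimension count. The same argument constructs the invariant measure, proves its uniqueness, and identifies the limit when the generator is not ergodic. It uses no Perron–Frobenius theory, minorization, coupling, compactness or iteration, and it assumes neither reversibility nor non-bipartiteness. We also recover the spectral gap as the exact exponential rate.

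## 1 Introduction

Diffusion-based Graph Neural Networks (GNNs) replace a stack of message-passing layers by a differential equation on the graph, with time playing the role of depth [2]. Like their discrete counterparts [14], they suffer from oversmoothing: at large depth, all nodes carry nearly the same feature [13].

Zhao et al. [16] explained this effect through the ergodicity of the diffusion generator. Their main result (Theorems 5 and 6 and Remark 7 of [16]) says that the generator is ergodic, that the features converge to the invariant mean of the input, and that the spectral gap governs the rate. Their operator proof uses the Perron–Frobenius and spectral theorems and assumes self-adjointness or detailed balance. Their probabilistic proof covers general attention weights, but quotes the convergence theorem for discrete-time Markov chains. The simplest self-contained alternative we know is the contraction argument of Markov and Doeblin.

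In this paper, we avoid the contraction argument altogether. We write the input as $f=b+\mathcal Ag$, where $\mathcal A$ is the generator and $\mathcal Ab=0$. Diffusion fixes $b$, and by time $t$ it shrinks $\mathcal Ag$ to size at most $\|g\|/\sqrt t$. Hence the features converge to $b$.

In summary, this paper offers: (1) a short proof of the main theorem of [16], for all attention weights on all connected graphs; (2) from the same argument, the equivalence of ergodicity and oversmoothing for every stochastic matrix; (3) a probabilistic reading of the proof, in which the distance to the limit is a covariance. The convergence theorem and the individual tools are classical. Our contribution is the short route.

### 1.1 Related Work

**Convergence of finite Markov chains.** Biswas [1] surveys the standard proofs. The most elementary goes back to Markov and tracks the maximum and minimum of a vector under a strictly positive stochastic matrix. The version in [1] follows Panconesi and Gilat, with a shortening by Dahiya. Doeblin's minorization argument is closely related [10]. Forré [7] recalls it and develops an extension to general state spaces. The maximum principle and the use of rank in our proof come from the standard treatment of invariant measures [10, 12].

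**Ergodic theory of operators.** Splitting a space into fixed vectors and the range of the generator is the usual proof of the mean ergodic theorem [15]. The $t^{-1/2}$ bound in Proposition 3 is known in the theory of power-bounded operators; see [5, 9, 11]. The Poisson variance device behind it is that of Chernoff [3], and [10] contains a binomial analogue for lazy chains. The closest earlier ideas are in the work of Foguel and Weiss on convex power series of a Markov operator [6], and in zero–two laws [4], which deduce mixing from small time differences and the constancy of bounded harmonic functions. Our proof is a finite-dimensional form of that principle. We have not found it written out as a proof of the present theorem.

### 1.2 Organization

Sec. 2 fixes the setting, and Sec. 3 states the one estimate we need. Sec. 4 contains the main result, Theorems 4 and 5, and the rate, Theorem 6. Sec. 5 gives the probabilistic reading, and Sec. 6 compares the proof with earlier ones. The complete proof of the main result is in Appendices A.1–A.3.

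## 2 Background

**Notations.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $n$ nodes. Functions on $\mathcal V$ are column vectors, with norm $\|f\|=\max_u|f(u)|$. Matrices carry the induced norm, which is the largest absolute row sum. Measures are row vectors, so $\mu f=\sum_v\mu(v)f(v)$. A matrix is *stochastic* if its entries are nonnegative and each row sums to $1$. Such a matrix has norm $1$.

**Graph Diffusion.** Let $A=(a(u,v))$ be a stochastic matrix. We call it an *attention matrix on $\mathcal G$* if $a(u,v)>0$ exactly when $(u,v)\in\mathcal E$, as is the case for softmax weights. Linear graph diffusion with input $f$ is

$$
\frac{\partial h(u,t)}{\partial t}=\sum_{v\in\mathcal V}a(u,v)\big(h(v,t)-h(u,t)\big),\qquad h(u,0)=f(u). \tag{1}
$$

Its generator is $\mathcal A=A-I$. The coordinates of an $\mathbb R^d$-valued feature evolve separately, so it suffices to treat real-valued $f$. We use the definitions of [16].

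**Definition 1 (Oversmoothing).** The input $f$ is *oversmoothed* if $h(\cdot,t)$ converges to a constant function as $t\to\infty$.

**Definition 2 (Ergodicity and invariance).** An operator is *ergodic* if its kernel contains only constant functions. A measure $\mu$ is *invariant* if $\mu\mathcal Ag=0$ for every $g$.

## 3 Operator Semigroup as a Poisson Average

The solution of (1) is $h(\cdot,t)=P_tf$, where

$$
P_t=e^{t\mathcal A}=e^{-t}e^{tA}=\sum_{k\ge0}p_kA^k,\qquad p_k=e^{-t}\frac{t^k}{k!}. \tag{2}
$$

Thus $P_t$ is an average of the stochastic matrices $A^k$. In particular it is stochastic, it fixes every $b\in\ker\mathcal A$, and it satisfies $\mu P_t=\mu$ for every invariant $\mu$. The weights $p_k$ form the Poisson distribution, whose mean and variance both equal $t$. This gives the following estimate.

**Proposition 3.** *For every stochastic matrix $A$, every function $g$ and every $t>0$,*

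$$
\|P_t\mathcal Ag\|\le\frac{\|g\|}{\sqrt t}.
$$

See Appendix A.1 for the proof. Since $P_t\mathcal Ag=\partial_tP_tg$, the proposition says that features slow down at a rate independent of the graph and the weights.

## 4 Operator View of the Smoothing Limit

### 4.1 From Ergodicity to Oversmoothing

The graph enters only through the following statement, proved in Appendix A.2.

**Theorem 4.** *If $A$ is an attention matrix on a connected graph, then $\mathcal A$ is ergodic.*

The passage from ergodicity to oversmoothing holds for all stochastic matrices. It is proved in Appendix A.3.

**Theorem 5.** *Let $A$ be a stochastic matrix.*

*(i) Every $f$ can be written as $f=b+\mathcal Ag$ with $\mathcal Ab=0$. The function $b$ is unique, and*

$$
\|P_tf-b\|\le\frac{\|g\|}{\sqrt t}\qquad(t>0).
$$

*(ii) If $\mathcal A$ is ergodic, there is exactly one invariant probability measure $\mu$, and for all $f$ and $u$,*

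$$
P_tf(u)\longrightarrow\sum_{v\in\mathcal V}f(v)\mu(v)\qquad(t\to\infty).
$$

*(iii) If $\mathcal A$ is not ergodic, some input is not oversmoothed.*

Together, Theorems 4 and 5 contain Theorems 5 and 6 of [16], without the hypothesis that $\mathcal G$ is non-bipartite. On a connected graph $\mu$ is also strictly positive, because $\mu=\mu A$ gives $\mu(v)\ge\mu(u)a(u,v)$ along every edge.

### 4.2 Rate of Oversmoothing

Write $\Pi f=b$ for the limit in Theorem 5, so that $\Pi$ is the projection onto $\ker\mathcal A$ along $\operatorname{ran}\mathcal A$. The next result makes Remark 7 of [16] precise. It is proved in Appendix A.4, the only proof that uses eigenvalues.

**Theorem 6.** *Let $A\ne I$ be stochastic, let $m$ be the size of the largest Jordan block of $\mathcal A$, and define the spectral gap*

$$
\gamma=\min\{-\operatorname{Re}\lambda:\ \lambda\ne0\text{ is an eigenvalue of }\mathcal A\}.
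$$

*Then $\gamma>0$, and there is a constant $C$ such that*

$$
e^{-\gamma t}\le\|P_t-\Pi\|\le C(1+t)^{m-1}e^{-\gamma t}\qquad(t\ge0).
$$

In the self-adjoint and reversible cases treated in [16], $\mathcal A$ is diagonalizable. Then $m=1$ and the upper bound is $Ce^{-\gamma t}$.

### 4.3 A Note on Ergodicity Breaking

A separate statement, Theorem 9 of [16], asserts that $\mathcal A+\mathcal C$ is non-ergodic if $\mathcal Cf\ne0$ whenever $\mathcal Af=0$. The basic example given there is multiplication by a nonzero function $c$, so the hypothesis must be read for $f\ne0$.

This statement needs a correction. For $c\equiv-1$, the modified diffusion is $e^{-t}P_tf$, which tends to $0$ for every $f$. Hence every input is oversmoothed, and $\mathcal A-I$ has kernel $\{0\}$ and is ergodic by Definition 2.

For linear $\mathcal C$, the hypothesis does exclude nonzero constants $b$ from the kernel, since $(\mathcal A+\mathcal C)b=\mathcal Cb\ne0$. The correct conclusion is therefore that $\mathcal A+\mathcal C$ is non-ergodic if and only if it is singular. The main theorem is unaffected.

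## 5 Probability View of the Smoothing Limit

Let $(\mathbf Y_k)$ be a Markov chain with transition matrix $A$, and let $(N_t)$ be an independent Poisson process of rate $1$. By (2), the process $\mathbf X_t=\mathbf Y_{N_t}$ has transition matrices $P_t$. On a connected graph, Theorem 5(ii) applied to indicator functions gives $\mathbb P^u(\mathbf X_t=v)\to\mu(v)$. This is Theorem 11 of [16], now obtained without the discrete-time convergence theorem.

Let $f=b+\mathcal Ag$ as in Theorem 5. Conditioning on $N_t$ turns identity (3) of Appendix A.1 into

$$
h(u,t)-b(u)=\frac1t\,\mathbb E^u\big[(N_t-t)\,g(\mathbf X_t)\big]=\frac1t\operatorname{Cov}^u\big(N_t,\,g(\mathbf X_t)\big).
$$

This is an instance of the familiar score-function formula for differentiating an expectation. The features converge because $g(\mathbf X_t)$ is bounded, while the clock $N_t$ has standard deviation only $\sqrt t$.

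## 6 Connections to Existing Proofs

### 6.1 Spectral and Probabilistic Proofs

Attention matrices need not be reversible. An example is a triangle with clockwise weights $2/3$ and counterclockwise weights $1/3$. The operator proof in [16] does not cover such matrices, and the probabilistic proof there relies on the discrete-time theorem. Appendices A.1–A.3 replace both. Beyond the exponential series, they use only the Cauchy–Schwarz inequality and the rank–nullity theorem.

### 6.2 Technical Simplifications

The stronger benchmark is the Markov–Doeblin argument, adapted to continuous time.

| Task | Markov–Doeblin argument | This paper |
|---|---|---|
| Use connectivity | Bound the entries of $P_1$ from below | Maximum principle |
| Obtain decay | Prove a one-step contraction and iterate it | One application of Cauchy–Schwarz |
| Pass from integer to real times | Monotonicity in $t$ | Not needed |
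| Produce the limit | Monotone convergence, or a prior construction of $\mu$ | Rank–nullity |
| Assume only ergodicity, or find the limit without it | A further analysis of closed classes and transient states | Not needed |

The saving comes from the fact that Proposition 3 holds for all stochastic matrices and all times at once. It can therefore be used twice, first to split the space and then to prove convergence.

A second comparison is with the elementary proof that $\mu$ exists and is unique [12]. That proof uses the maximum principle, a rank count, an estimate for Cesàro averages and the Bolzano–Weierstrass theorem, and it does not give convergence. We replace the Cesàro average by $P_t$ itself and drop the compactness step. Convergence then needs no additional argument.

The contraction argument keeps one advantage: it gives some geometric rate immediately, whereas our first bound is $t^{-1/2}$. On either route, identifying the rate with the spectral gap takes a further step such as Appendix A.4.

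## 7 Conclusions and Limitations

Oversmoothing in linear graph diffusion follows from the maximum principle, the variance of the Poisson distribution and a dimension count. These three facts also give the invariant measure and show that ergodicity is exactly the condition under which all inputs are oversmoothed.

The argument relies on a fixed attention matrix and on continuous time. It does not apply to feature-dependent attention, and we do not reprove the separate nonlinear result, Theorem 8 of [16].

## A Proofs for Sec. 3 and 4

### A.1 Proof of Proposition 3

Since $tp_{k-1}=kp_k$ for $k\ge1$, formula (2) gives $tP_tA=\sum_kkp_kA^k$. Subtracting $tP_t$,

$$
t\,P_t\mathcal A=\sum_{k\ge0}(k-t)\,p_kA^k. \tag{3}
$$

As $\|A^kg\|\le\|g\|$, the Cauchy–Schwarz inequality yields

$$
t\,\|P_t\mathcal Ag\|\le\|g\|\sum_kp_k|k-t|\le\|g\|\Big(\sum_kp_k(k-t)^2\Big)^{1/2}=\|g\|\sqrt t.\qquad\square
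$$

### A.2 Proof of Theorem 4

Let $\mathcal Af=0$, and let $f$ attain its maximum at $u$. The sum $\sum_va(u,v)(f(v)-f(u))$ is zero and has no positive term, so every neighbor of $u$ also attains the maximum. By connectivity, every node does. $\square$

### A.3 Proof of Theorem 5

(i) By Proposition 3, $P_t$ tends to $0$ on $\operatorname{ran}\mathcal A$, while it fixes $\ker\mathcal A$ pointwise. So these two subspaces meet only in $0$. Their dimensions add up to $n$, hence

$$
\mathbb R^{\mathcal V}=\ker\mathcal A\oplus\operatorname{ran}\mathcal A .
$$

Writing $f=b+\mathcal Ag$ accordingly, we have $P_tf-b=P_t\mathcal Ag$, and Proposition 3 gives the bound.

(ii) By (i) and ergodicity, each column of $P_t$ converges to a constant: $P_t(u,v)\to\mu(v)$. Hence $P_tf(u)\to\mu f$ for all $f$ and $u$, and $\mu$ is a probability measure because $P_t$ is stochastic. It is invariant, since $\mu\mathcal Ag=\lim_tP_t\mathcal Ag(u)=0$. Any invariant probability measure $\nu$ satisfies $\nu=\nu P_t\to\mu$, so $\nu=\mu$.

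(iii) A nonconstant $f\in\ker\mathcal A$ satisfies $P_tf=f$ for all $t$. $\square$

### A.4 Proof of Theorem 6

Extend all matrices to complex vectors. This preserves their norms and the direct sum in A.3. Let $B$ be the restriction of $\mathcal A$ to the nonzero invariant subspace $\operatorname{ran}\mathcal A$. By the direct sum, $B$ is invertible, its eigenvalues are exactly the nonzero eigenvalues of $\mathcal A$, and

$$
P_t-\Pi=e^{tB}(I-\Pi).
$$

If $Bx=\lambda x$ with $x\neq0$, then $(P_t-\Pi)x=e^{\lambda t}x$. Therefore $e^{t\operatorname{Re}\lambda}\le\|P_t-\Pi\|$, and the right side tends to $0$ by Theorem 5(i). This proves $\gamma>0$ and the lower bound.

By the Jordan form theorem [8, Sec. 3.1], $B$ is similar to a direct sum of blocks $\lambda I+N$ with $N$ nilpotent. Here $N^m=0$ and $\operatorname{Re}\lambda\le-\gamma$. On each block,

$$
e^{t(\lambda I+N)}=e^{\lambda t}\sum_{j<m}\frac{t^jN^j}{j!},
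$$

whose norm is at most a constant times $(1+t)^{m-1}e^{-\gamma t}$. The change of basis and the factor $I-\Pi$ affect only the constant, which proves the upper bound. $\square$
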